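# The interaction order needed for conditional quantile screening under arbitrary heterogeneity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Screening methods examine covariates singly or in small groups, possibly in the light of those already selected. We determine when such methods can find the covariates that govern a conditional quantile. The joint law of the response and the $s$ active covariates is fixed, while the other covariates are arbitrary and may affect the response away from that quantile. Every such law has an order between 1 and $s$. With groups of at least that size, one rank-based procedure retains enough covariates to approximate the quantile whenever $\log p=o(n)$. With smaller groups, every procedure taking $o(p)$ steps misses all the active covariates with probability tending to one, for some choice of the inactive ones and at any sample size. Under a positivity condition on the density we compute the order in three cases. For covariates with finite support, it is the largest threshold degree of a level set of the quantile function. For single-index models with a continuous link, full support and finite moments, it is the largest number of times that the link crosses a level, capped at $s$. For a generic increasing $C^1$ quantile function on a cube of dimension $s\ge3$, it is $s-1$.

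*Some key words*: Communication complexity; Feature screening; Heterogeneity; Interaction; Quantile regression; Single-index model; Threshold degree.

## 1. INTRODUCTION

When the number $p$ of covariates $Z=(Z_1,\ldots,Z_p)^{\mathrm T}$ far exceeds the sample size $n$, most of them must be discarded before a model can be fitted. Fan & Lv (2008) did this by ranking marginal utilities. He et al. (2013), Shao & Zhang (2014) and Wu & Yin (2015) developed utilities for the set $\mathcal A_\tau$ of covariates on which the $\tau$th conditional quantile of a response $Y$ depends. The method of Wu & Yin (2015) uses only indicator functions, so it needs no model and no moments. As those authors point out, it can miss covariates that matter only jointly.

The usual remedies are to iterate (Fan et al., 2009) or to examine pairs of covariates (Hall & Xue, 2014). Iteration has been justified in linear and additive models under conditions on the design (Zhang et al., 2018; Li et al., 2023). This leaves open how much model-free quantile screening can achieve with the best possible utility, and how many covariates it must examine together.

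To pose the question, fix the law $P$ of $(Y,X)$, where $X\in\mathbb R^s$, and a Borel function $q$ with $\mathrm{pr}\{Y\le q(X)\mid X\}=\tau\in(0,1)$. An *extension* of $P$ is a law of $(Y,Z)$ such that, for some list $A$ of $s$ distinct indices,
$$
(Y,Z_A)\sim P,\qquad \mathrm{pr}\{Y\le q(Z_A)\mid Z\}=\tau. \tag{1}
$$
We identify $X$ with $Z_A$ and write $\mathcal E_p(P)$ for the class of extensions with $p$ covariates. The inactive covariates may depend on the active ones in any way, and may alter the rest of the conditional distribution of $Y$. This is the heterogeneity that quantile screening was designed to accommodate.

We show that an integer $d(P)$ marks an exact threshold. If $d\ge d(P)$, an iterated form of the statistic of Wu & Yin (2015), examining $d$ new covariates at a time, succeeds uniformly over $\mathcal E_p(P)$. If $d<d(P)$, no stepwise procedure of that order improves on random selection by more than a constant factor in the worst case. This dichotomy needs no regularity conditions and no unproved hardness assumption.

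The closest classification is that of Joshi et al. (2024). They characterize the statistical query complexity of support recovery when the covariates are independent and the whole response distribution depends only on the active ones. We drop both restrictions, and our lower bounds apply to procedures that see the actual observations. The answer is also different: Example 2 has order $s$, although one covariate at a time suffices without heterogeneity.

Several of our tools have antecedents. Additive sign representations characterize information aggregation in markets with finitely many states (Feigenbaum et al., 2005; Ostrovsky, 2012), which parallels the case $d=1$ of Theorem 3. Threshold degree goes back to Minsky & Papert (1969), and we borrow the notion of a trade from Taylor & Zwicker (1992). Our upper bound uses an energy increment argument as in Frieze & Kannan (1999); Globus-Harris et al. (2023) characterize when a related boosting method recovers a conditional mean. The use of set disjointness to bound memory follows Alon et al. (1999).

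Throughout, $P$, $s$ and $d$ are fixed. We do not obtain convergence rates, and the lower bounds concern the procedures defined in §2·1 rather than all polynomial-time algorithms. Proofs are in the Supplementary Material below.

## 2. SCREENING PROCEDURES

### 2·1. *General procedures of order $d$*

We consider two classes of procedures. Both have unlimited computing power and free access to the responses and to external randomness, and both may depend on $P$. Call a nonempty set $T\subseteq\{1,\ldots,p\}$ with $|T|\le d$ a *group*.

A *stepwise procedure of order $d$ and length $m$* chooses groups $T_1,\ldots,T_m$ in turn. At step $r$ it maximizes a utility over all groups $T$, breaking ties in a fixed order. The utility may be any measurable function of $T,T_1,\ldots,T_{r-1}$, the data columns in these groups, the responses and the external randomness. The output $\hat S$ is a subset of $T_1\cup\cdots\cup T_m$. Marginal ranking, forward regression and iterative screening with refitting have order one. Exhaustive pairwise screening has order two.

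A *scan of order $d$* makes $R$ passes through all the groups, in a sequence that it does not control. At each group it sees the corresponding columns and updates a memory of $M$ bits by an arbitrary rule. From its final memory it reports a set $\hat S$ with $|\hat S|\le M$. Scans can accumulate information from covariates that they never select.

To measure success, put $J=I\{Y\le q(X)\}$ and define, for a random element $V$,
$$
\Lambda(V)=\inf_g\mathrm{pr}\,[\,I\{Y\le g(V)\}\ne J\,],
$$
where $g$ ranges over measurable functions. If $F(\cdot\mid Z)$ is the conditional distribution function of $Y$, then (1) gives
$$
\Lambda(Z_S)=\inf_gE\,|F\{g(Z_S)\mid Z\}-\tau|.
$$
Thus $\Lambda(Z_S)$ is the smallest error in conditional coverage attainable from the covariates in $S$. We write $\Lambda(Z_{\hat S})$ for this set function evaluated at $\hat S$. The covariates that cannot be replaced by all the others together, at accuracy $\delta>0$, form the set
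$$
\mathcal A_\tau(\delta)=\{k:\Lambda(Z_{-k})\ge\delta\}.
$$
No marginal association is required of them.

### 2·2. *Iterated distribution function screening*

Let $(Y_i,Z_i)$ $(i=1,\ldots,n)$ be independent copies of $(Y,Z)$. For a finite partition $\mathcal G$ of $\mathbb R^p$, let $\hat F_G$ be the empirical distribution function of the responses in cell $G$, and put
$$
\hat h_{\mathcal G}(T,t,y)=\sum_{G\in\mathcal G}\Bigl|\,n^{-1}\sum_{i:Z_i\in G}\{\hat F_G(y)-I(Y_i\le y)\}\,I(Z_{iT}\le t)\Bigr|, \tag{2}
$$
with vector inequalities read componentwise. For the trivial partition and $|T|=1$, this is the absolute value of the process in §2·3 of Wu & Yin (2015), apart from the convention for ties.

Start from the trivial partition $\mathcal G_0$. At step $r$, maximize $\hat h_{\mathcal G_{r-1}}$ over all groups $T$, with $y$ and the coordinates of $t$ ranging over observed values. Denote the maximizer by $(T_r,t_r,y_r)$, and obtain $\mathcal G_r$ by splitting every cell according to $I(z_{T_r}\le t_r)$. Stop after
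$$
m=\bigl\lfloor\tfrac14\log_2\rho\bigr\rfloor,\qquad \rho=n/\log(np),
$$
steps, and report $\hat S=T_1\cup\cdots\cup T_m$.

This procedure depends only on ranks and does not use $P$, $s$ or $\tau$. It is stepwise. It is also a scan with $R=m$ and $M=O\{m(n+\log p)\}$, since it need only store the indices and sample indicators of the past splits and of the current best split.

## 3. THEORETICAL PROPERTIES

The obstruction to screening is a latent variable that hides every small group of active covariates without determining the quantile.

*Definition* 1. A *mask of order $d$* is a random element $W$ of a Polish space, defined jointly with $(Y,X)\sim P$, such that:

(a) $\mathrm{pr}(J=1\mid X,W)=\tau$;

(b) $Y$ and $X_T$ are conditionally independent given $W$ whenever $|T|\le d$;

(c) $\Lambda(W)>0$.

The *order* $d(P)$ is the least $d\ge1$ for which there is no mask of order $d$.

A mask of order $d$ is also a mask of every lower order. Theorem 3 below shows that $d(P)\le s$.

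**THEOREM 1.** *Let $d\ge d(P)$ and $\log p=o(n)$. The procedure of §2·2 selects at most $dm=O(\log n)$ covariates and, as $n\to\infty$,*
$$
\sup_{\mathcal E_p(P)}E\{\Lambda(Z_{\hat S})\}\to0 .
$$
*In particular, $\inf_{\mathcal E_p(P)}\mathrm{pr}\{\mathcal A_\tau(\delta)\subseteq\hat S\}\to1$ for every $\delta>0$.*

**THEOREM 2.** *Let $1\le d<d(P)$. There are constants $\lambda_0=\lambda_0(P,d)>0$ and $c_1=c_1(s)$ such that the following hold for all $n$ and all $p\ge s$.*

(i) *For every stepwise procedure of order $d$ and length $m$, some extension has $\Lambda(Z_{A^c})\ge\lambda_0$ and*
$$
\mathrm{pr}(\hat S\cap A\ne\emptyset)\le c_1m/p .
$$

(ii) *There is a sequence for visiting the groups such that, for every scan of order $d$, some extension has $\Lambda(Z_{A^c})\ge\lambda_0$ and*
$$
\mathrm{pr}(\hat S\cap A\ne\emptyset)\le c_1(RM/p^{\kappa})^{1/2},
$$
*where $\kappa=1$ if $d=1$ and $\kappa=4^{d-s}$ otherwise.*

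In case (i), $E\{\Lambda(Z_{\hat S})\}\ge\lambda_0(1-c_1m/p)$. Therefore, if any stepwise procedure of order $d$ and length $o(p)$ succeeds uniformly over the extensions of $P$, then so does the procedure of §2·2 whenever $\log p=o(n)$. This holds even if the competitor knows $P$ and has arbitrarily many observations.

We next relate the order to the quantile function. Let $\mathcal X$ be a Borel set with $\mathrm{pr}(X\in\mathcal X)=1$. A *trade of order $d$* is a pair of probability measures $\nu_+$ and $\nu_-$ that have the same marginals on every set of at most $d$ coordinates and that, for some $y$, are carried by $\{x\in\mathcal X:q(x)\ge y\}$ and $\{x\in\mathcal X:q(x)<y\}$, respectively. Let $\deg(q)$ be the least $d\ge1$ for which there is no trade of order $d$. Clearly $\deg(q)\le s$.

**THEOREM 3.** (i) *Always $d(P)\le\deg(q)$. If $q$ is bounded, equality holds for some law with the same $q$ and $\mathcal X$. For that law, the extensions in Theorem 2 can be chosen with $Z_{A^c}$ independent of $(Y,Z_A)$.*

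(ii) *Suppose that for every $y$,*
$$
\{x\in\mathcal X:q(x)\ge y\}=\Bigl\{x\in\mathcal X:\sum_{|T|\le d}f_{T,y}(x_T)\ge0\Bigr\}, \tag{3}
$$
*where the $f_{T,y}$ are Borel and each is bounded in absolute value by a multiple of one $P$-integrable function of $x$. Then $d(P)\le d$.*

The following condition allows us to compute the order of an individual law.

*Condition* 1. Either $\mathcal X$ is finite, or $\mathcal X$ is open and $q$ is continuous. The pair $(Y,X)$ has a density that is bounded away from zero on compact subsets of $\mathbb R\times\mathcal X$, with counting measure used on $\mathcal X$ in the finite case.

For $g:\mathbb R\to\mathbb R$, let $\mathrm{cr}(g)$ be the supremum of those $j$ for which there are $y$ and $u_0>\cdots>u_j$ such that the indicators $I\{g(u_i)\ge y\}$ alternate.

**THEOREM 4.** *The following hold for every law satisfying Condition 1.*

(i) *If $\mathcal X$ is finite, then $d(P)=\deg(q)$, and this is the least $d\ge1$ for which all the level sets have the form (3).*

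(ii) *Let $\mathcal X=\mathbb R^s$, $E(\|X\|^s)<\infty$ and $q(x)=g(\beta^{\mathrm T}x)$, where $g$ is continuous and nonconstant and every $\beta_k\ne0$. Then $d(P)=\min\{s,\mathrm{cr}(g)\}$.*

(iii) *Let $\mathcal X=(0,1)^s$ with $s\ge3$, and let $\mathcal Q$ consist of the functions in $C^1([0,1]^s)$ with positive partial derivatives. Then $d(P)\le s-1$ whenever $q\in\mathcal Q$. There is an open dense subset of $\mathcal Q$, in the $C^1$ topology, such that $d(P)=\deg(q)=s-1$ whenever $q$ belongs to it.*

In these cases the order depends on $q$ alone, and not on the error distribution or the dependence among the active covariates. For binary covariates, (3) says that the level set is the sign pattern of a polynomial of degree at most $d$, that is, it has threshold degree at most $d$. Part (iii) shows that smoothness and monotonicity do little to help: for a generic function, a uniform guarantee requires groups of size $s-1$.

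The next result isolates the role of heterogeneity.

**PROPOSITION 1.** *Suppose that $X$ has finite support and that the conditional distribution functions of $Y$ at the support points are linearly independent. Then Theorem 1 holds with $d=1$ over the extensions in which $Y$ and $Z$ are conditionally independent given $Z_A$.*

Finally, we allow censoring that is independent of the covariates, as in Wu & Yin (2015).

**PROPOSITION 2.** *Let the censoring time $C$ have a fixed law and be independent of $(Y,Z)$. Suppose that $q<L$ on $\mathcal X$ and $\mathrm{pr}(C\ge L)>0$. If $d\ge\deg(q)$, or if the hypothesis of Theorem 3(ii) holds, then the conclusion of Theorem 1 holds for the procedure applied to $\min(Y,C)$. Theorem 2 remains valid for censored data.*

Such censoring therefore leaves the thresholds in Theorem 4 unchanged.

## 4. EXAMPLES

*Example* 1. The first simulation model of Wu & Yin (2015) has the form $Y=\ell(Z_1,\ldots,Z_5)+\exp(Z_{20}+Z_{21}+Z_{22})\epsilon$, with $\ell$ linear and the covariates normal. Take $\epsilon$ standard normal. At the median the order is one, by Theorem 3(ii).

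At the upper quartile, $q=\ell+c\exp(z_{20}+z_{21}+z_{22})$ with $c>0$. Multiplying $q-y$ by $\exp(-z_{20})$ gives (3) with $d=2$. Now set all coordinates except $z_1,z_2,z_{20},z_{21}$ to zero, and reparameterize these four separately so that $q/c=u+v+ab$. The points $(u,a,v,b)=(2,1,3,1)$ and $(0,2,0,3)$ give the value 6, whereas $(0,2,3,1)$ and $(2,1,0,3)$ give 5. The uniform laws on these pairs form a trade of order one. By Lemma 3 below, the order is exactly two. Hence a guarantee over all inactive covariates requires pairs at the upper quartile but not at the median.

*Example* 2. Let $X$ be uniform on $\{-1,1\}^s$ and let $Y=\prod_kX_k+\sum_k3^{-k}X_k+\epsilon$, with independent standard normal error. The conditional means are distinct, and distinct normal translates are linearly independent. By Proposition 1, order one suffices however strongly the inactive covariates depend on $X$, provided that they carry no further information about $Y$. However, one level set of $q$ is a parity class, and the uniform laws on the two parity classes have the same $(s-1)$-dimensional marginals. Thus $d(P)=s$.

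*Example* 3. If $q(x)=g\{\sum_kf_k(x_k)\}$, with $g$ continuous and increasing and each $f_k(X_k)$ integrable, the order is one. In the setting of Theorem 4(ii) with $s\ge3$, the links $u^2$, $u^3-u$ and $\sin u$ have orders 2, 3 and $s$. Sherstov (2013) proved that some intersections of two halfspaces in $\{0,1\}^s$ have threshold degree at least a constant multiple of $s$. By Theorem 4(i), the minimum of two affine functions can therefore have order proportional to $s$.

## SUPPLEMENTARY MATERIAL

Below, $c$ denotes a positive constant that depends only on $s$ and $d$ and may change from line to line. For a law $\mu$ of $(Y,X,J)$, put
$$
\lambda(\mu)=\inf_y\mu\{I(Y\le y)\ne J\}.
$$
The function being minimized is right-continuous, so the infimum may be taken over any dense set. Choosing near-minimizers among the rationals shows that $\Lambda(V)$ is the expectation of $\lambda$ evaluated at the conditional law given $V$. The population version of (2) is
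$$
h_{\mathcal G}(T,t,y)=E\bigl|\mathrm{cov}\{I(Y\le y),I(Z_T\le t)\mid\mathcal G\}\bigr| .
$$
We write $\|h_{\mathcal G}\|$ for its supremum over all groups $T$ and all $t$ and $y$. We identify $\mathcal G$ with the cell containing $Z$.

### S1. *Proofs of Theorem 1 and Proposition 1*

**LEMMA 1.** *If $P$ has no mask of order $d$, then for every $\varepsilon>0$ there is $\gamma>0$ such that $\|h_{\mathcal G}\|\le\gamma$ implies $\Lambda(\mathcal G)\le\varepsilon$, for every $p$, every extension and every finite Borel partition.*

*Proof.* Otherwise there are extensions and partitions with $\|h_{\mathcal G_l}\|\to0$ and $\Lambda(\mathcal G_l)>\varepsilon$. Let $\mu_l$ be the conditional law of $(Y,X,J)$ given $\mathcal G_l$. These random measures on $\mathbb R^{s+1}\times\{0,1\}$ have a common mean $\bar P$.

Their laws are tight. Indeed, choose compact sets with $\bar P(K_j^c)\le\eta4^{-j}$. By Markov's inequality, $\mu_l$ lies in the weakly compact set $\{\mu:\mu(K_j^c)\le2^{-j}\text{ for all }j\}$ with probability at least $1-\eta$. Along a subsequence, $\mu_l$ therefore converges in distribution to a random measure $\mu$ with mean $\bar P$.

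Set $W=\mu$ and, given $W$, draw $(Y,X,J)$ from $\mu$. Its unconditional law is $\bar P$, so $(Y,X)\sim P$ and $J=I\{Y\le q(X)\}$ almost surely. We check that $W$ is a mask.

By (1), $\int(J-\tau)b(X)\,d\mu_l=0$ for all bounded continuous $b$. This property is weakly closed, which gives (a).

Let $a(Y)$ be the average of $I(Y\le y)$ over an interval of values of $y$, and let $b(X_T)$ be the average of $I(X_T\le t)$ over a box of values of $t$, all endpoints being rational. These functions are bounded and continuous, and $E|\mathrm{cov}_{\mu_l}(a,b)|\le\|h_{\mathcal G_l}\|$. Hence $\mathrm{cov}_\mu(a,b)=0$ almost surely, simultaneously for these countably many pairs. Shrinking the intervals and boxes from above gives (b).

If $\mu_l'\to\mu'$ weakly, then $\mu_l'\{I(Y\le y)\ne J\}\to\mu'\{I(Y\le y)\ne J\}$ for the dense set of $y$ with $\mu'(Y=y)=0$. Thus $\lambda$ is upper semicontinuous, and $\Lambda(W)=E\{\lambda(\mu)\}\ge\varepsilon$. This gives (c), a contradiction. $\square$

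*Proof of Theorem 1.* Consider intersections of at most $m+2$ events, each of the form $\{Y\le y\}$, $\{Z_T\le t\}$ or a complement of the latter. They pick out at most $[4\{p(n+1)\}^d]^{m+2}$ subsets of any $n$ points. Let $\zeta$ be the largest absolute difference between their empirical and true probabilities. For a class picking out at most $H$ subsets, the Vapnik–Chervonenkis inequality bounds the expected difference by $2\{\log(2H)/n\}^{1/2}$ (Devroye & Lugosi, 2001, Ch. 3). Hence $E(\zeta)\le c(m/\rho)^{1/2}$, and $E(2^m\zeta)\to0$ uniformly.

Each cell contributes to (2) a term $|a_1a_2/a_3-a_4|$, where the $a_i$ are probabilities of such events and $0/0=0$. On the convex set $0\le a_1,a_2\le a_3$, the partial derivatives of $a_1a_2/a_3$ are bounded by one. Therefore
$$
\sup_{T,t,y}|\hat h_{\mathcal G_r}-h_{\mathcal G_r}|\le2^{m+2}\zeta\qquad(r\le m). \tag{4}
$$

Now fix the sample, and let $(Y,Z)$ be an independent observation. Put $u_r(y)=h_{\mathcal G_{r-1}}(T_r,t_r,y)$ and $M_r(y)=\mathrm{pr}(Y\le y\mid\mathcal G_r)$. The $r$th split is $\mathcal G_r$-measurable, so $u_r(y)\le E|M_r(y)-M_{r-1}(y)|$. Orthogonality of martingale increments gives $\sum_ru_r(y)^2\le1$ for every $y$.

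Also $|u_r(y)-u_r(y')|\le|F(y)-F(y')|$, where $F$ is the distribution function of $Y$. With $K=\lceil m^{1/3}\rceil$, choose at most $K$ points such that every $F(y)$ is within $1/K$ of the value of $F$ at one of them. Summing the martingale bound over these points gives an $r\le m$ with
$$
\sup_yu_r(y)\le(K/m)^{1/2}+1/K\le3m^{-1/3}.
$$
By (4) and the maximizing choice at step $r$,
$$
\|h_{\mathcal G_{r-1}}\|\le3m^{-1/3}+2^{m+3}\zeta. \tag{5}
$$
The right-hand side tends to zero in probability, uniformly over extensions. Since $\Lambda(Z_{\hat S})\le\Lambda(\mathcal G_{r-1})\le1$, Lemma 1 proves the first assertion. If some $k\in\mathcal A_\tau(\delta)$ is omitted, then $\Lambda(Z_{\hat S})\ge\delta$, so Markov's inequality gives the second. $\square$

*Proof of Proposition 1.* It suffices to prove Lemma 1 with $d=1$ for the restricted extensions. In its proof, each $\mu_l$ now belongs to the compact set of mixtures $\sum_x\pi(x)\bar P(\cdot\mid X=x)$, and hence so does $\mu$. By (b) and linear independence, $\pi(\cdot\mid x_k=t)=\pi$ whenever $\pi(x_k=t)>0$. Thus every coordinate of $X$ is degenerate under $\mu$, and $\lambda(\mu)=0$. This contradicts $E\{\lambda(\mu)\}\ge\varepsilon$. $\square$

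### S2. *Proof of Theorem 2(i)*

Let $W$ be a mask of order $d$, and put $\lambda_0=\Lambda(W)$ and $N=\lfloor p/s\rfloor$. Draw $(Y,W)$, and then draw $X^1,\ldots,X^N$ independently from the conditional law of $X$ given $(Y,W)$.

Label $sN$ of the covariates by pairs $(k,j)$ with $k\le s$ and $j\le N$; those with the same $j$ form *block* $j$. A *pattern* is a sequence $\omega=(\omega_1,\ldots,\omega_N)$ of subsets of $\{1,\ldots,s\}$. Given a pattern, set $Z_{(k,j)}=X^j_k$ if $k\in\omega_j$. Fill every other position with an independent standard normal variable, drawn in advance for that position.

Call $\omega$ *null* if $|\omega_j|\le d$ for all $j$. Call it *planted* if $\omega_{j^*}=\{1,\ldots,s\}$ for one $j^*$ and $|\omega_j|\le d$ otherwise. For a planted pattern, let $A$ be block $j^*$. By (b), the conditional law of every other block given $(Y,W)$ depends only on $W$. Hence $Z_{A^c}$ is conditionally independent of $(Y,Z_A)$ given $W$. By (a), this construction is an extension, and
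$$
\Lambda(Z_{A^c})\ge\Lambda\{(Z_{A^c},W)\}=\lambda_0 .
$$

Condition on all $n$ copies of the underlying variables and on the external randomness. Column $(k,j)$ is then determined by the single bit $I(k\in\omega_j)$. We simulate the procedure by uncovering the sets $\omega_j$ only when they are needed.

At step $r$, the blocks meeting $T_1,\ldots,T_{r-1}$ are already uncovered. List all pairs consisting of a group $T$ and an assignment of its bits. Sort them by decreasing value of the utility that $T$ would have under that assignment, respecting the rule for ties. The first pair whose assignment is correct identifies $T_r$. Go down the list, skipping pairs that contradict uncovered blocks. At any other pair, uncover its blocks, and stop if its assignment is correct.

Suppose first that the $\omega_j$ are independent and uniform on the sets of size at most $d$. A pair that is not skipped involves at most $d$ new blocks and prescribes at most $d$ bits in each. It is therefore correct with conditional probability at least $2^{-sd}$. The expected number of blocks uncovered in $m$ steps is thus at most $md2^{sd}$.

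Now choose $j^*$ uniformly and independently, and replace $\omega_{j^*}$ by $\{1,\ldots,s\}$. The simulation is unchanged unless the original run uncovers block $j^*$, and every selected covariate lies in an uncovered block. Averaged over the resulting planted patterns,
$$
\mathrm{pr}(\hat S\cap A\ne\emptyset)\le md2^{sd}/N .
$$
Some fixed planted pattern satisfies the same bound, and $N\ge p/(2s)$. $\square$

### S3. *Proof of Theorem 2(ii)*

We use two published lower bounds. Both concern players who share randomness, communicate on a common board and must answer with a small fixed error probability.

(D1) Each of $s$ players sees one of $s$ subsets of $\{1,\ldots,N\}$. The subsets are either pairwise disjoint, or disjoint apart from one element common to all. Deciding which requires $\Omega(N/s^2)$ bits (Bar-Yossef et al., 2004).

(D2) There are $r\ge2$ subsets of $\{1,\ldots,K\}$ with at most one element common to all, and player $i$ sees every subset except the $i$th. Deciding whether there is a common element requires $\Omega\{K^{1/2}/(2^rr)\}$ bits (Sherstov, 2014; see also Göös & Pitassi, 2018, §1.3).

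We need a bound under a promise that is stronger than that of (D2) when $s>d+1$.

**LEMMA 2.** *Let $d<s$. For each $V\subseteq\{1,\ldots,s\}$ with $|V|\le d$, let one player see $(\omega_j\cap V)_{j\le N}$. Suppose that a protocol using at most $\ell\ge1$ bits never accepts a null pattern, and accepts every planted pattern with probability at least $\theta$. Then $\theta^2\le c\ell N^{-\kappa}$.*

*Proof.* For $d=1$, repeat the protocol $O(1/\theta)$ times and apply (D1).

For general $d$, first apply a shared random permutation to the blocks. The acceptance probability on an arbitrary pattern is then a function $\alpha(b)$ of the counts $b_V=|\{j:\omega_j=V\}|$. Let $e_V$ denote the unit vectors, and define
$$
v_U=\sum_{V\subseteq U}(-1)^{|U|-|V|}e_V .
$$

*Step* 1. We claim that if $|U|>d$, $K\ge1$ and $b$ is a count vector with $b_V\ge K+1$ for every $V\subsetneq U$, then
$$
\Delta=|\alpha(b+v_U)-\alpha(b)|\le c\,\ell^{1/2}K^{-1/4}. \tag{6}
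$$

Take an instance of (D2) whose subsets are indexed by $U$, and regard it as a pattern on $K$ blocks with counts $b'$. Let $m_V$ be the size of the intersection of the subsets indexed by $V$, with $m_\emptyset=K$. By inclusion–exclusion, $b'=\sum_{V\subseteq U}m_Vv_V$, and $m_U\in\{0,1\}$ is the required answer.

Every $m_V$ with $V\subsetneq U$ is known to some player. At a cost of $c\log(K+1)$ bits, all players therefore learn $b''=b'-m_Uv_U$. This vector is supported on proper subsets of $U$, its entries are at most $K+1$, and they sum to $K$. The players append a publicly known pattern with counts $b-b''\ge0$, obtaining a pattern on $N$ blocks with counts $b+m_Uv_U$.

Each player of the lemma misses some index in $U$, and so can be simulated by a player of (D2). Repeating the protocol $O(\Delta^{-2})$ times determines $m_U$ with small error. Hence $K^{1/2}\le c\{\ell\Delta^{-2}+\log(K+1)\}$. This proves (6) for large $K$; for bounded $K$ it is trivial.

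*Step* 2. For an integer $H$, put $K_s=1$ and $K_{j-1}=HK_j^4$ for $j=s,\ldots,d+1$. Then $K_d=H^{(4^{s-d}-1)/3}$. Take the largest $H$ with $2^sK_d\le N$. We may assume $H\ge2^{s+1}$, since otherwise $N$ is bounded and the lemma is trivial.

Choose null counts $b^0$ with $b^0_V\ge K_d$ for all $|V|\le d$, and put $b^1=b^0+\sum_{|U|>d}v_U$. Because $\sum_Uv_U=e_{\{1,\ldots,s\}}$, the vector $b^1$ has entry one at $\{1,\ldots,s\}$ and zero at all other sets of size greater than $d$.

We join $b^0$ and $b^1$ to a common endpoint in stages $j=d+1,\ldots,s$. In stage $j$, for each $U$ of size $j$, add $v_U$ one copy at a time: $K_j$ copies on the path from $b^0$, and $K_j-1$ copies on the path from $b^1$.

Throughout stage $j$, the entries with $|V|\ge j$ are nonnegative, since they have not yet been decreased. If $|V|<j$ and $i=\max(|V|,d)$, the entry at $V$ is at least
$$
K_i-2^sK_{i+1}\ge K_i/2\ge K_{j-1}/2 .
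$$
Thus all the vectors are valid counts, $b^1$ is planted, and (6) applies to every move with $K=\lfloor K_{j-1}/4\rfloor$. Summing along both paths,
$$
\theta\le\alpha(b^1)-\alpha(b^0)\le c\,\ell^{1/2}\sum_{j>d}K_jK_{j-1}^{-1/4}\le c\,\ell^{1/2}H^{-1/4}.
$$
The choice of $H$ gives $H^{1/2}\ge N^{\kappa}/c$, which completes the proof. $\square$

Return to the construction in §S2, with all its underlying variables treated as shared randomness. Assign a group $T$ to the player $V=\{k:(k,j)\in T\text{ for some }j\}$, who can compute its columns. Visit the groups of each player consecutively.

The players simulate the scan by writing its memory on the board whenever control changes hands, using at most $2^sRM$ bits. They then announce $\omega_j$ for each block meeting $\hat S$, using at most $sM$ bits, and accept if one of these sets is $\{1,\ldots,s\}$. A null pattern is never accepted, and a planted pattern is accepted with probability $\mathrm{pr}(\hat S\cap A\ne\emptyset)$. Lemma 2 bounds the minimum of this probability over planted patterns, proving Theorem 2(ii). $\square$

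### S4. *Proofs of Theorem 3 and Proposition 2*

*Proof of Theorem 3.* Suppose that $W$ is a mask of order $d$. Choose a value of $W$ whose conditional law $\mu$ puts $X$ in $\mathcal X$, satisfies (a) and (b), and has $\lambda(\mu)>0$. Take $y$ and $\theta\in[0,1]$ with $\theta\mu(Y<y)+(1-\theta)\mu(Y\le y)=\tau$, and put
$$
r(x)=\tau-\theta\mu(Y<y\mid X=x)-(1-\theta)\mu(Y\le y\mid X=x).
$$
By (a), both conditional probabilities are at most $\tau$ where $q\ge y$, and at least $\tau$ where $q<y$. Therefore
$$
\int|r|\,d\mu=\theta\mu\{I(Y<y)\ne J\}+(1-\theta)\mu\{I(Y\le y)\ne J\}\ge\lambda(\mu)>0 .
$$
By (b), $E_\mu\{r(X)\mid X_T\}=0$ whenever $|T|\le d$. The normalized positive and negative parts of $r(x)\,\mu(X\in dx)$ thus form a trade of order $d$. Hence $d(P)\le\deg(q)$.

In part (ii), $\mu$ can also be chosen to integrate the given dominating function. Then $\sum_Tf_{T,y}$ has the same integral under both measures of the trade. By (3), one integral is nonnegative and the other is negative. This contradiction proves (ii).

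For the equality in (i), let $(\nu_+,\nu_-)$ be a trade of order $d$ at level $y$, with $a<q<b$ almost everywhere under both measures. Let $\phi$ be strictly increasing and right-continuous, such that $\phi(q)$ is positive under $\nu_+$, negative under $\nu_-$, and bounded away from zero under both. One choice is $\phi(u)=u-y+I(u\ge y)-I(u<y)$.

Define a law $P'$ by giving $X$ the distribution proportional to $(\nu_++\nu_-)/|\phi(q)|$ and setting
$$
P'(Y\le u\mid X=x)=\tau+\eta\,[\phi(u)-\phi\{q(x)\}]\qquad(a\le u\le b). \tag{7}
$$
Take $\eta>0$ small enough that these values lie in $(0,1)$, and interpolate linearly to zero at $a-1$ and to one at $b+1$. Then $P'\{Y\le q(X)\mid X\}=\tau$.

The trade gives $E_{P'}[\phi\{q(X)\}\mid X_T]=0$ for $|T|\le d$. The conditional distribution function is affine in $\phi\{q(x)\}$, so $Y$ is independent of each such $X_T$. Moreover,
$$
\lambda(P')=\eta\inf_{a\le u\le b}E_{P'}|\phi(u)-\phi\{q(X)\}|>0 ,
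$$
because $\phi\{q(X)\}$ is nondegenerate. A constant $W$ is therefore a mask for $P'$, and §S2 then makes $Z_{A^c}$ independent of $(Y,Z_A)$. Take $d=\deg(q)-1$; if $\deg(q)=1$ there is nothing to prove. $\square$

*Proof of Proposition 2.* Replacing $Y$ by $\min(Y,L)$ preserves $q$, $J$ and (1). By Theorem 3, the truncated law has order at most $d$. For $y<L$, the function $h_{\mathcal G}$ for $\min(Y,C)$ equals $\mathrm{pr}(C>y)$ times that for $\min(Y,L)$. For $y\ge L$, the latter vanishes. The bound (5) holds for any response, so it applies to $\min(Y,L)$ after division by $\mathrm{pr}(C\ge L)$.

Lemma 1 now gives the conclusion for the truncated response. Truncation cannot decrease $\lambda$, since thresholds below $L$ are unaffected and the others correspond to the limit $y\to\infty$. The conclusion thus holds for $Y$. Theorem 2 persists because a procedure with complete responses can generate the censoring itself. $\square$

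### S5. *Proof of Theorem 4*

**LEMMA 3.** *Under Condition 1, if there is a finitely supported trade of order $d$, then $d(P)>d$.*

*Proof.* Lower $y$ slightly, so that $q>y$ on the support of $\nu_+$ and $q<y$ on that of $\nu_-$. If $\mathcal X$ is open, convolve both measures with the uniform law on a small cube centred at zero. This preserves both the equality of marginals and the strict inequalities.

Construct $P'$ by (7) with $\phi(u)=u-y$. It has a bounded density with compact support in $\mathbb R\times\mathcal X$, so $\pi P'\le P/2$ for some $\pi>0$. Write $P=\pi P'+(1-\pi)P''$. Let $W$ equal a fixed symbol outside $\mathcal X$ on the first component of this mixture, and let $W=X$ on the second.

The restriction $E\{(J-\tau)b(X)\}=0$ holds for all bounded $b$ under both $P$ and $P'$, and hence under $P''$. This gives (a). Property (b) holds on the first component by construction, and on the second because $X$ is determined by $W$. Finally, $\Lambda(W)\ge\pi\lambda(P')>0$. $\square$

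*Part* (i). Every trade is finitely supported, so Theorem 3 and Lemma 3 give $d(P)=\deg(q)$. Map each $x\in\mathcal X$ to the vector of indicators $I(x_T=t)$ with $|T|\le d$. There is no trade at level $y$ precisely when the images of $\{q\ge y\}$ and $\{q<y\}$ have disjoint convex hulls. By the separating hyperplane theorem, this is equivalent to (3).

*Part* (ii). Suppose that $\mathrm{cr}(g)<s$. Each set $\{g\ge y\}$ is then a finite union of closed intervals and points. It has the form $\{f\ge0\}$ for a polynomial $f$ with simple roots at the finite endpoints of its nondegenerate components and double roots at its isolated points. The degree of $f$ is the number of alternations at that level. Expanding $f(\beta^{\mathrm T}x)$ and applying Theorem 3(ii) gives $d(P)\le\mathrm{cr}(g)$. In all cases, therefore, $d(P)\le r=\min\{s,\mathrm{cr}(g)\}$.

It remains to construct a finitely supported trade of order $r-1$ when $r\ge2$. By continuity, there are $y$ and rationals $u_0>\cdots>u_r$ at which $g-y$ strictly alternates in sign. Write $u_i=u_r+\eta a_i$, with $\eta>0$ and integers $a_0>\cdots>a_r=0$.

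Let $D(z_1,\ldots,z_r)$ be the determinant whose first row consists of ones and whose other rows are $(z_k^{a_0},\ldots,z_k^{a_r})$ for $k=1,\ldots,r$. Expansion along the first row gives
$$
\frac{D(z)}{\prod_{k<l}(z_k-z_l)}=\sum_{i=0}^r(-1)^iS_i(z). \tag{8}
$$
Each $S_i$ is a generalized Vandermonde determinant divided by the ordinary one, and so is a Schur polynomial. It is nonzero and has nonnegative coefficients (Macdonald, 1995, §§I.3, I.5). It is homogeneous of degree $a-a_i$, where $a=\sum_la_l-r(r-1)/2$.

Regard the coefficients of (8) as a signed measure on exponent vectors $j\in\mathbb Z^r$. Its atoms on $\{\sum_kj_k=a-a_i\}$ have sign $(-1)^i$, and it has no other atoms. Setting $z_k=1$ sums out coordinate $k$, and also makes two rows of $D$ equal. Hence all the $(r-1)$-dimensional marginals vanish.

Transport this measure by $x_k=\{(u_r+\eta a)/r-\eta j_k\}/\beta_k$ for $k\le r$, with $x_k=0$ for $k>r$. The atoms coming from $S_i$ then satisfy $\beta^{\mathrm T}x=u_i$. The normalized positive and negative parts, interchanged if necessary, form a trade of order $r-1$. Lemma 3 gives $d(P)\ge r$.

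*Part* (iii). For $q\in\mathcal Q$, a level set in $(0,1)^s$ has the form $\{x_s-f(x_1,\ldots,x_{s-1})\ge0\}$ with $f$ bounded and Borel. Integrating $x_s-f$ rules out a trade of order $s-1$, so $d(P)\le\deg(q)\le s-1$.

Let $\mathcal Q_0$ consist of those $q\in\mathcal Q$ that have a finitely supported trade of order $s-2$. This set is open, since the values of $q$ on the two finite supports are strictly separated. By Lemma 3, it suffices to show that $\mathcal Q_0$ is dense.

Given $q\in\mathcal Q$, let $q_1(x)=y+\sum_k\gamma_k(x_k-x_k^0)$ be its linearization at an interior point $x^0$. Add $\chi\{(x-x^0)/\varepsilon\}(q_1-q)$ to $q$, where $\chi$ is smooth, compactly supported and equal to one near zero. This change tends to zero in $C^1$ as $\varepsilon\to0$. We may therefore assume that $q=q_1$ near $x^0$.

Consider the points with $x_k=x_k^0+\eta j_k/\gamma_k$, where $j\in\mathbb Z^s$, $\sum_kj_k=0$ and $\max_k|j_k|\le K$. There are at least $K^{s-1}/c$ of them. Requiring a signed measure on these points to have zero $(s-2)$-dimensional marginals imposes at most $\binom s2(2K+1)^{s-2}$ homogeneous linear equations. For large $K$ there is a nonzero solution $\nu$, and for small $\eta$ its support lies in $\{q=y\}\cap(0,1)^s$.

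Add to $q$ an arbitrarily small positive multiple of a smooth function that has the sign of $\nu$ on its support. The normalized positive and negative parts of $\nu$ form a trade for the resulting function, which therefore belongs to $\mathcal Q_0$. $\square$
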